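\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TMEC}{\textsc{TMEC}}
\newcommand{\TMNC}{\textsc{TMNC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Threshold Minimum Cut with Terminal Prices: Sublogarithmic and Degree-Free Planar Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a threshold minimum cut problem, at least $k$ vertices of a terminal set $T$
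must be disconnected from a root in an undirected graph with nonnegative costs.
Duan recently gave an $O(\log n)$ approximation for the edge version (\TMEC),
and a $2\Delta$-approximation for the node version (\TMNC) on planar graphs
whose deletable vertices have degree at most $\Delta$. We improve both
guarantees without relaxing the quota. First, \TMEC{} on general graphs has a
randomized polynomial-time algorithm with expected ratio
$O(\log^{3/4}(\kappa+2))$, where $\kappa=\min\{k,|T|-k\}$. Second, feasible
planar instances of \TMNC{}, with undeletable root and terminals, have a
deterministic polynomial-time $2$-approximation for arbitrary degrees. Both
results use one primal--dual reduction, valid for every monotone submodular
cost, that passes from small sparse sets to an exact quota at a constant-factor
loss.
\end{abstract}

\section{Introduction}

A minimum cut separates a given set of terminals from a root in polynomial
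time. The problem becomes hard when only the number of terminals is prescribed
and the algorithm must also choose them. This is the situation of a defender
who must shield a required number of hosts from an attacker, and may decide
which hosts to shield.

Formally, we are given an undirected graph $G=(V,E)$ on $n$ vertices, a root
$s$, terminals $T\subseteq V\setminus\{s\}$, and a quota $1\le k\le|T|$. We seek
the cheapest set of edges (\TMEC) or of deletable vertices (\TMNC) that cuts off
at least $k$ terminals from $s$. Duan~\cite{Duan} proved ratios of $O(\log n)$
for general \TMEC, $2$ for planar \TMEC, and $2\Delta$ for planar \TMNC. That
paper ends with two questions: whether the general-graph ratio can be brought
below $O(\log n)$ with the exact quota, and whether the factor $\Delta$ can be
removed.

\paragraph{Our results.}
We answer both questions affirmatively.
\begin{enumerate}[leftmargin=*]
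\item On undirected general graphs, \TMEC{} has a randomized polynomial-time
algorithm with expected ratio
\[
O\bigl(\log^{3/4}(\kappa+2)\bigr),\qquad \kappa=\min\{k,|T|-k\}
\]
(Theorem~\ref{thm:general}). The ratio is $o(\log n)$ for every quota, and the
size of the graph does not enter it. We round a semidefinite program in two
stages. For a target of $\sigma$ terminals, a heat kernel gives pieces with
$O(\sigma e^L)$ terminals at a loss of $O(\log\sigma/\sqrt L)$. Random labels
then split the pieces at a loss of $O(\sqrt{L\log\sigma})$. The losses add, and
they balance at $L=\Theta(\sqrt{\log\sigma})$.
\item On undirected planar graphs of arbitrary degree, feasible instances of
\TMNC{} have a deterministic polynomial-time $2$-approximation
(Theorem~\ref{thm:planar}). An optimal separator forms a cactus in the
vertex--face graph, and a dynamic program pays only once for a vertex shared by
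many of its cycles.
\end{enumerate}

Both algorithms always disconnect at least $k$ terminals. The usual analysis of
collecting sparse sets one after another loses a factor $\log k$. We avoid this
loss by keeping dual prices on the terminals already collected
(Lemma~\ref{lem:quota}). We have not optimized the constants in the first
result.

\section{Related Work}

The $O(\log n)$ bound in~\cite{Duan} uses R\"acke's decomposition
trees~\cite{Racke}. A logarithmic distortion is unavoidable for distributions of
dominating trees; see Hajiaghayi~\cite{Hajiaghayi} for a recent treatment. A
better ratio therefore needs a different method.

Arora, Rao, and Vazirani~\cite{ARV} approximate sparsest cut within
$O(\sqrt{\log n})$. For sets of size $\sigma$, the bicriteria bounds are
$O(\sqrt{\log n\log(n/\sigma)})$ by Bansal et al.~\cite{Bansal} and
$O(\log\sigma)$ by Hasan and Chwa~\cite{HC}. Anand, Lee, Li, and
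Saranurak~\cite{ALLS} extend the latter to terminals and obtain a ratio
logarithmic in the number of cut edges. All of these small-set bounds can be
$\Theta(\log n)$ when $\sigma=\sqrt n$.

Our rounding combines known techniques. The relaxation is a rooted form of the
one in~\cite{Bansal}. Lemma~\ref{lem:signs} is the chaining argument
of~\cite{ARV}, in the form given by Barak and Steurer~\cite{BS}. Its dependence
on ball sizes is in the spirit of Chang, Naor, and Ren~\cite{CNR}.
Lemma~\ref{lem:heat} adapts the trace argument of Arora, Barak, and
Steurer~\cite{ABS}. Lemma~\ref{lem:split} plays the role of orthogonal
separators~\cite{CMM} and uses the correlated sampling of Kleinberg and
Tardos~\cite{KT}. The gain comes from running the trace argument with
conductances read off the relaxation, and using the chaining argument to supply
many small eigenvalues.

For planar edge cuts, Park and Phillips~\cite{PP} encode enclosed weight as a
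sum along closed walks. Garg, Saran, and Vazirani~\cite{GSV} obtain a factor $2$
for $b$-balanced cuts with $b\le1/3$ by accumulating sets of small net sparsity.
Our price algorithm follows their outline in the language of polymatroids, and
it tolerates approximate subroutines. For planar vertex cuts, Amir, Krauthgamer,
and Rao~\cite{AKR} use trees of cycles in the vertex--face graph to approximate
quotient cuts and to pseudo-approximate separators. Our planar dynamic program
builds on that structure and on~\cite{PP}.

\section{Preliminaries}

All graphs are undirected, and finite costs are nonnegative rationals written in
binary. We write $\delta_H(X)$ for the edges of $H$ with exactly one end in $X$.
For a weight function $a$, we write $a(X)=\sum_{x\in X}a(x)$.

\begin{definition}[Threshold minimum edge cut]
Given $G,s,T,k$ and edge costs $c$, \TMEC{} asks to minimize $c(\delta_G(X))$
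over sets $X\subseteq V\setminus\{s\}$ with $|X\cap T|\ge k$.
\end{definition}

\begin{definition}[Threshold minimum node cut]
Given $G,s,T,k$ and vertex costs $c$, call a vertex deletable if its cost is
finite. The root and the terminals have infinite cost. \TMNC{} asks for a
cheapest set $C$ of deletable vertices such that at least $k$ terminals lie
outside the component of $s$ in $G-C$. The instance is feasible if such a set
exists.
\end{definition}

In either problem, let $f(A)$ be the minimum cost of separating all of
$A\subseteq T$ from $s$. One maximum flow computes $f(A)$ and a corresponding
cut, after splitting vertices in the node version. The function $f$ is monotone,
$f(\emptyset)=0$, and $f$ is submodular because it is a partial minimum of a
directed cut function. Moreover,
\[
\OPT=\min\{f(A):A\subseteq T,\ |A|=k\}.
\]
Fix a minimizer $A^\star$.

In the edge version we first delete the edges of cost zero. In both versions we
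keep only the component of $s$, and lower $k$ by the number of terminals
discarded. We stop if the quota is already met. This does not increase $\kappa$.
In the node version, a terminal with $f(\{t\})=\infty$ is removed from $T$ and
stays undeletable. Thus $G$ is connected and $f$ is finite.

\section{General-Graph Threshold Minimum Edge Cut}

We first reduce the quota to the problem of finding a small sparse set. We then
solve that problem by rounding a semidefinite program.

\subsection{Exact Quotas from Terminal Prices}

This subsection uses only that $f$ is monotone and submodular with
$f(\emptyset)=0$. For prices $p:T\to\mathbb{R}_{\ge0}$, define the \emph{net
cost}
\[
f_p(A)=f(A)-p(A).
\]
The prices are \emph{feasible} if $f_p\ge0$, and a set is \emph{tight} if its
net cost is zero. Under feasible prices, submodularity makes the union of two
tight sets tight. For nonempty $D\subseteq T$, put
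\[
\lambda_p(D)=\min_{A\cap D\ne\emptyset}\frac{f_p(A)}{|A\cap D|}.
\]
This value and a minimizer are found by Newton's method with $O(|T|)$ submodular
minimizations, each of which takes polynomial time~\cite{GLS}.

Algorithm~\ref{alg:prices} uses an \emph{oracle}. The oracle receives feasible
prices $p$, a set $U\subseteq T$, and an integer $1\le\sigma\le|U|$. It returns
a set $A_\sigma\subseteq T$ that meets $U$.

\begin{algorithm}[H]
\caption{Meeting the quota with terminal prices}
\label{alg:prices}
\begin{algorithmic}[1]
\State Set $Z\gets\emptyset$ and $p\gets0$.
\Loop
\State Set $U\gets T\setminus Z$, and obtain $A_\sigma$ from the oracle for $\sigma=1,\dots,|U|$.
\State Call $A_\sigma$ \emph{finishing} if $|Z\cup A_\sigma|\ge k$. Record $Z\cup A_\sigma$ for each such set.
\State If every $A_\sigma$ is finishing, \Return the cheapest set recorded in any round.
\State Choose a nonfinishing $A_\sigma$ minimizing $f_p(A_\sigma)/|A_\sigma\cap U|$, and set $D\gets A_\sigma\cap U$.
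\State Compute $\lambda=\lambda_p(D)$ and a minimizer $A'$.
\State Give each terminal of $A'\cap D$ the price $\lambda$, and add it to $Z$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Exact quota]
\label{lem:quota}
Algorithm~\ref{alg:prices} runs in polynomial time apart from the oracle, stops
within $k$ rounds, and returns at least $k$ terminals. Suppose that in each
round the answer for $\sigma=|A^\star\cap U|$ satisfies
\begin{equation}
\label{eq:oracle}
\frac{f_p(A_\sigma)}{|A_\sigma\cap U|}\le\frac{\alpha\OPT}{\sigma},
\qquad
f_p(A_\sigma)+p(A^\star)\le\beta\OPT.
\end{equation}
Then the returned set costs at most $(\alpha+\beta)\OPT$.
\end{lemma}

\begin{proof}
We maintain that $p$ is feasible and vanishes outside $Z$, that $Z$ is tight,
and that $|Z|<k$. Consider one update and put $p'=p+\lambda\one_D$. By the
definition of $\lambda$, the prices $p'$ are feasible and $A'$ is tight for
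them. So is $Z$, and hence so is $Z\cup A'$. For $Z'=Z\cup(A'\cap D)$,
\[
f(Z')\le f(Z\cup A')=p'(Z\cup A')=p'(Z')\le f(Z').
\]
The new prices are the restriction of $p'$ to $Z'$, so they are feasible and
$Z'$ is tight. Also $|Z|<|Z'|\le|Z\cup D|<k$. When $|Z|=k-1$, every answer is
finishing. This bounds the number of rounds. Each round multiplies the common
denominator of the prices by at most $|T|$, so all numbers have polynomial
length.

Let $\sigma_i=|A^\star\cap U|$ in round $i$. These numbers are positive and
nonincreasing. Let $j$ be the first round in which $A_{\sigma_j}$ is finishing,
and consider $Z$ and $p$ at its start. In each round $i<j$, the set
$A_{\sigma_i}$ was available in line~6. The price assigned in that round was
therefore at most $\alpha\OPT/\sigma_i\le\alpha\OPT/\sigma_j$. Since
\[
|Z\setminus A^\star|=|Z|-(k-\sigma_j)<\sigma_j,
\]
we get $p(Z\setminus A^\star)\le\alpha\OPT$. For $A=A_{\sigma_j}$,
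submodularity and $f(Z\cap A)\ge p(Z\cap A)=p(A)$ give
\[
f(Z\cup A)\le p(Z)+f_p(A)
=p(Z\setminus A^\star)+p(A^\star)+f_p(A)\le(\alpha+\beta)\OPT.
\qedhere
\]
\end{proof}

\subsection{A Semidefinite Relaxation}

Through Section~\ref{sec:split}, fix $U\subseteq T$ and $\sigma\ge2$. Assume
that some $X^\star\subseteq V\setminus\{s\}$ has
\[
|X^\star\cap U|=\sigma,\qquad c(\delta_G(X^\star))\le B.
\]
Assign a vector $x_v$ to each vertex, and write $d(u,v)=\|x_u-x_v\|^2$. We
minimize $\sum_{uv\in E}c(uv)d(u,v)$ subject to all triangle inequalities for
$d$ and
\[
x_s=0,\qquad \|x_v\|^2\le2,\qquad \sum_{t\in U}\|x_t\|^2=\sigma,\qquad
\sum_{t'\in U}\ip{x_t}{x_{t'}}\le\sigma\|x_t\|^2\quad(t\in U).
\]
The indicator of $X^\star$ is feasible. The optimum is at least
$\min_e c(e)/n$, since $G$ is connected. A multiple of the Gram matrix $I+J/n$
on $V\setminus\{s\}$, with $J$ the all-ones matrix, is strictly feasible. We can
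therefore compute a feasible solution of value $b$ with $0<b\le2B$. Square
roots, Gaussian variables, and matrix exponentials below are evaluated to
polynomially many bits, which affects only the constants.

\begin{lemma}[Normalization]
\label{lem:normal}
Let $\phi=24b/\sigma$. In polynomial time we can find
$W\subseteq V\setminus\{s\}$, positive lengths $\ell$ on the edges of $G[W]$,
and unit vectors $y_t$ for $t\in S:=W\cap U$, such that $N:=|S|\ge1$ and:
\begin{enumerate}[label=(\alph*)]
\item $c(\delta_G(W))\le\phi N$ and $\sum_{e\in E(G[W])}c(e)\ell(e)\le\phi N$;
\item $\|y_t-y_{t'}\|^2\le\rho(t,t')$, where $\rho$ is the distance in $G[W]$ under $\ell$;
\item the Gram matrix of $(y_t)_{t\in S}$ has all eigenvalues at most $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_v=\|x_v\|^2$. The triangle inequalities involving $s$ give
$|r_u-r_v|\le d(u,v)$ and $\ip{x_u}{x_v}\ge0$. Let $W_\tau=\{v:r_v>\tau\}$, and
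let $\ell_0(uv)=d(u,v)/\min\{r_u,r_v\}$ on the edges of $G[W_0]$. Then
\[
\int_0^\infty|W_\tau\cap U|\,d\tau=\sigma,\qquad
\int_0^\infty\Bigl(c(\delta_G(W_\tau))+11\sum_{e\in E(G[W_\tau])}c(e)\ell_0(e)\Bigr)d\tau\le12b.
\]
Choose $W=W_\tau$ with $N\ge1$ for which the second integrand is at most
$\phi N/2$. The lengths $\ell=11\ell_0+\phi N/(2c(E))$ satisfy (a).

Let $y_t=x_t/\|x_t\|$, and consider a $t$--$t'$ path of $\ell_0$-length $a$. If
$a>1$, then $\|y_t-y_{t'}\|^2\le4\le11a$. Otherwise, $r$ grows by a factor of at
most $1+\ell_0(uv)$ across each edge $uv$, so $r\le e\,r_t$ along the path.
Hence $d(t,t')\le e\,r_ta$, and
\[
\|y_t-y_{t'}\|^2\le4d(t,t')/r_t\le11a.
\]
This proves (b). The Gram matrix has nonnegative entries, and it maps the
positive vector $(\|x_t\|)_{t\in S}$ to at most $\sigma$ times itself. Its
spectral radius is thus at most $\sigma$.
\end{proof}

By (c), $\sum_{t'\in S}\ip{y_t}{y_{t'}}^2\le\sigma$. Consequently,
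\begin{equation}
\label{eq:ball}
\bigl|\{t'\in S:\ip{y_t}{y_{t'}}\ge1/2\}\bigr|\le4\sigma
\qquad\text{for every }t\in S.
\end{equation}
By (b), this set includes all terminals of $S$ within distance $1$ of $t$.

\subsection{Lipschitz Approximation of Random Signs}

Let $g$ be a standard Gaussian vector, and write $\gamma_t=\ip{g}{y_t}$.

\begin{lemma}[Lipschitz signs]
\label{lem:signs}
For an explicit $\Lambda=O(\sqrt{\log\sigma})$, we can compute from $g$ a
function $\chi_g:W\to[-1,1]$ that is $\Lambda$-Lipschitz for $\rho$, such that
at least $3N/4$ terminals $t\in S$ satisfy
\[
\Pr[\chi_g(t)\ne\sgn\gamma_t]\le1/100.
\]
\end{lemma}

We call these terminals \emph{reliable}. The algorithm does not need to know
them.

\begin{proof}
Put $\varepsilon=10^{-4}$,
$K=\lfloor\sqrt{2\ln(4\sigma)}/\varepsilon\rfloor+1$, and
$\zeta=\varepsilon^4/(4K)$. Consider the pairs of $S$ at distance at most
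$\zeta$ that have a \emph{negative} end with $\gamma\le-\varepsilon$ and a
\emph{positive} end with $\gamma\ge\varepsilon$. Choose a maximal matching of
such pairs greedily, in a fixed order of the unordered pairs. We claim that its
expected size $m$ is at most $\varepsilon N$.

Suppose not. Replacing $g$ by $-g$ preserves the matching and swaps the ends.
Thus $t$ is matched as a negative end and as a positive end with the same
probability $q_t$, and $\sum_tq_t=m$. For $0\le i\le K$, define
\[
\Phi_i(t)=\max\{\gamma_u-\gamma_t:u\in S,\ \rho(t,u)\le i\zeta\},
\qquad a_i=\sum_tq_t\,\E\Phi_i(t).
\]
By Lemma~\ref{lem:normal}(b), $\Phi_i(t)$ is a $\sqrt{i\zeta}$-Lipschitz
function of $g$. The Gaussian Poincar\'e inequality bounds its standard
deviation by $\sqrt{K\zeta}=\varepsilon^2/2$. Hence, for any event $Q$,
\[
\bigl|\E[\one_Q\Phi_i(t)]-\Pr[Q]\,\E\Phi_i(t)\bigr|\le\varepsilon^2/2.
\]
A matched pair with negative end $t$ and positive end $t'$ has
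$\Phi_{i+1}(t)\ge\Phi_i(t')+2\varepsilon$. Summing over the matching and taking
expectations gives, for $i<K$,
\[
a_{i+1}\ge a_i+2\varepsilon m-\varepsilon^2N\ge a_i+\varepsilon m.
\]
So $a_K\ge K\varepsilon m$. By \eqref{eq:ball}, however, $\Phi_K(t)$ is a
maximum of at most $4\sigma$ centered Gaussians of variance at most $1$. Thus
$a_K\le m\sqrt{2\ln(4\sigma)}$, contradicting the choice of $K$.

Let $P$ be the unmatched terminals with $\gamma_t\ge\varepsilon$, and put
\[
\chi_g(v)=\max\{-1,\ 1-2\rho(v,P)/\zeta\},\qquad\Lambda=2/\zeta,
\]
where $\rho(v,\emptyset)=\infty$. By maximality, $\chi_g(t)=\sgn\gamma_t$ for
every unmatched $t$ with $|\gamma_t|\ge\varepsilon$. Since
$\Pr[|\gamma_t|<\varepsilon]\le\varepsilon$, the expected number of exceptions
is at most $3\varepsilon N$. Hence at most $300\varepsilon N\le N/4$ terminals
are unreliable.
\end{proof}

\subsection{Coarse Pieces from the Heat Kernel}

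Put $L=\sqrt{\ln(768\sigma)}$, and give each $v\in W$ the weight
\[
\mu(v)=\one_S(v)+\frac{N}{|W|}+\frac1{2\phi}\sum_{e\in\delta_{G[W]}(\{v\})}c(e)\ell(e).
\]
Then $\mu>0$, $\mu\ge1$ on $S$, and $\mu(W)\le3N$.

\begin{lemma}[One coarse piece]
\label{lem:heat}
Let $H$ be an induced subgraph of $G[W]$ that contains at least $N/2$ terminals
of $S$. In polynomial time we can find a nonempty $Y\subseteq V(H)$ with
\[
\mu(Y)\le3072\,\sigma e^L,\qquad
c(\delta_H(Y))\le64\Lambda\sqrt L\,\phi\,\mu(Y).
\]
\end{lemma}

\begin{proof}
Use the $\mu$-weighted inner product for functions on $V(H)$. Let $\mathcal L$
be the self-adjoint operator with quadratic form
\[
\mathcal E(a)=\sum_{uv\in E(H)}\frac{c(uv)}{\ell(uv)}\bigl(a(u)-a(v)\bigr)^2.
\]
Let $\psi_i$ be an orthonormal eigenbasis with eigenvalues $\lambda_i\ge0$. Put
$R=S\cap V(H)$ and $\lambda=256\Lambda^2\phi$.

\emph{The low spectrum.} We first show that
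\begin{equation}
\label{eq:low}
M:=\sum_{\lambda_i\le\lambda}\ \sum_{t\in R}\psi_i(t)^2\ge\frac{N}{768\sigma}.
\end{equation}
The set $R_0$ of reliable terminals in $R$ has size at least $N/4$. Let $\chi$
be the restriction of $\chi_g$ to $H$. For $t\in R_0$, Cauchy--Schwarz gives
$\E[\chi(t)\gamma_t]\ge\sqrt{2/\pi}-2/10\ge1/2$. Thus
\[
\E\sum_{t\in R_0}\chi(t)\gamma_t\ge N/8.
\]
Let $\Pi$ project onto the eigenvalues at most $\lambda$. The Lipschitz bound
and Lemma~\ref{lem:normal}(a) give $\mathcal E(\chi)\le\Lambda^2\phi N$, so
$\|\chi-\Pi\chi\|^2\le N/256$. As $\mu\ge1$ on $R_0$, the part $\chi-\Pi\chi$
contributes at most $\sqrt{N/256}\sqrt N=N/16$ to the last expectation.
Therefore
\[
\frac N{16}\le
\E\sum_{\lambda_i\le\lambda}\ip{\chi}{\psi_i}\sum_{t\in R_0}\psi_i(t)\gamma_t
\le\sqrt{3N}\,\Bigl(\sum_{\lambda_i\le\lambda}\Bigl\|\sum_{t\in R_0}\psi_i(t)y_t\Bigr\|^2\Bigr)^{1/2}
\le\sqrt{3N\sigma M}.
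\]
Here we used $\|\chi\|^2\le3N$ and then Lemma~\ref{lem:normal}(c). This proves
\eqref{eq:low}.

\emph{Diffusion.} For $t\in R$, let
$h_t^\tau=e^{-\tau\mathcal L}(\one_{\{t\}}/\mu(t))$. This function is
nonnegative, and $\sum_v\mu(v)h_t^\tau(v)=1$. Define
\[
\Psi(\tau)=\sum_{t\in R}\|h_t^\tau\|^2=\sum_ie^{-2\tau\lambda_i}\sum_{t\in R}\psi_i(t)^2.
\]
We have $\Psi(0)\le N$. Fix $\tau=L/(2\lambda)$. By \eqref{eq:low},
\[
\Psi(\tau)\ge\frac{Ne^{-L}}{768\sigma}=Ne^{-L-L^2}.
\]
The function $\ln\Psi$ is convex, so
$-\Psi'(\tau)/\Psi(\tau)\le(L+L^2)/\tau$. Hence
\[
\sum_{t\in R}\mathcal E(h_t^\tau)=-\Psi'(\tau)/2\le2\lambda L\,\Psi(\tau).
\]

\emph{Truncation and sweep.} Put $\theta=\Psi(\tau)/(4N)$ and
$a_t=\max\{h_t^\tau-\theta,0\}$. The support of $a_t$ has weight at most
$1/\theta\le3072\sigma e^L$. Truncation does not increase $\mathcal E$. Also
$a_t^2\ge(h_t^\tau)^2-2\theta h_t^\tau$, which gives
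$\sum_t\|a_t\|^2\ge\Psi(\tau)/2$. Thus some $a=a_t\ne0$ has
$\mathcal E(a)\le4\lambda L\|a\|^2$. By Cauchy--Schwarz and the definition of
$\mu$,
\begin{align*}
\sum_{uv\in E(H)}c(uv)\,|a(u)^2-a(v)^2|
&\le\mathcal E(a)^{1/2}\Bigl(\sum_{uv\in E(H)}c(uv)\ell(uv)(a(u)+a(v))^2\Bigr)^{1/2}\\
&\le\sqrt{4\lambda L}\,\sqrt{4\phi}\,\|a\|^2=64\Lambda\sqrt L\,\phi\,\|a\|^2.
\end{align*}
For $Y_\xi=\{v:a(v)^2>\xi\}$, the left side equals
$\int_0^\infty c(\delta_H(Y_\xi))\,d\xi$, while
$\|a\|^2=\int_0^\infty\mu(Y_\xi)\,d\xi$. So some nonempty $Y_\xi$ is as
required. We find it by trying every $t$ and every level set.
\end{proof}

\subsection{Splitting the Pieces}
\label{sec:split}

\begin{lemma}[Rounding]
\label{lem:split}
A randomized polynomial-time algorithm finds, with probability at least $1/100$,
a set $X\subseteq W$ with
\[
1\le|X\cap S|\le10^5\sigma,\qquad
c(\delta_G(X))\le O(\log^{3/4}\sigma)\,\frac B\sigma\,|X\cap S|.
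\]
\end{lemma}

\begin{proof}
Starting from $G[W]$, remove pieces given by Lemma~\ref{lem:heat} until fewer
than $N/2$ terminals of $S$ remain. The pieces $Y_1,Y_2,\dots$ are disjoint and
together contain at least $N/4$ reliable terminals. An edge leaving a piece is
paid for when its first endpoint is removed, so
\begin{equation}
\label{eq:pieces}
\sum_jc(\delta_{G[W]}(Y_j))\le2\cdot64\Lambda\sqrt L\,\phi\cdot3N.
\end{equation}

Let $r=\lceil30L\rceil$, and draw independent copies $\chi_1,\dots,\chi_r$ of
$\chi_g$. For $v\in W$, let $\nu_v$ be the product distribution on
$\{-1,1\}^r$ whose $i$th coordinate has mean $\chi_i(v)/2$. Draw one sequence of
independent uniform pairs $(\omega,\xi)\in\{-1,1\}^r\times[0,1]$. Label each $v$
by the first $\omega$ for which $\xi<\nu_v(\omega)$. The label of $v$ has
distribution $\nu_v$. If $\nu_u$ and $\nu_v$ have total variation distance $D$,
then $u$ and $v$ stop at the same pair with probability
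$(1-D)/(1+D)\ge1-2D$. A \emph{cell} is the set of vertices of one piece that
have one label.

\emph{Boundary.} Let $uv$ be an edge of $G[W]$. In each coordinate the
probabilities lie in $[1/4,3/4]$ and differ by at most $\Lambda\ell(uv)/4$. The
relative entropy of that coordinate is at most its $\chi^2$-divergence, which is
at most $\Lambda^2\ell(uv)^2/3$. By additivity and Pinsker's inequality,
$D\le\sqrt r\,\Lambda\ell(uv)$. With \eqref{eq:pieces} and
Lemma~\ref{lem:normal}(a), this gives
\begin{equation}
\label{eq:cells}
\E\sum_{\text{cells }X}c(\delta_G(X))=O(\Lambda\sqrt L\,\phi N).
\end{equation}

\emph{Size.} Let $t,t'$ be reliable, with $\ip{y_t}{y_{t'}}<1/2$. The signs of
$\gamma_t$ and $\gamma_{t'}$ differ with probability at least $1/3$. Hence
$\{\chi_i(t),\chi_i(t')\}=\{-1,1\}$ with probability at least $0.3$,
independently for each $i$. Given the $\chi_i$, the two labels agree with
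probability at most
\[
\sum_\omega\min\{\nu_t(\omega),\nu_{t'}(\omega)\}\le\sum_\omega\sqrt{\nu_t(\omega)\nu_{t'}(\omega)}.
\]
The last sum is a product over coordinates. Each factor is at most $1$, and it
equals $\sqrt3/2$ when the two values of $\chi_i$ are $-1$ and $1$. So the
labels agree with probability at most
\[
\bigl(1-0.3(1-\sqrt3/2)\bigr)^r\le e^{-r/30}\le e^{-L}.
\]

Fix a reliable terminal in a piece. By \eqref{eq:ball} and the size bound on
pieces, its cell contains at most $4\sigma+3072\sigma$ reliable terminals in
expectation. With probability at least $1/2$ the cell is \emph{light}, meaning
that it contains at most $6152\sigma$ of them. Thus light cells contain at least
$N/8$ reliable terminals in expectation. Call a cell \emph{small} if it has at
most $10^5\sigma$ terminals of $S$. In a light cell that is not small, less than
a $1/16$ fraction of these terminals is reliable. Hence small cells contain at
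least $N/8-N/16=N/16$ terminals of $S$ in expectation.

This count never exceeds $N$, so it is at least $N/32$ with probability at least
$1/32$. The sum in \eqref{eq:cells} exceeds $64$ times its mean with probability
at most $1/64$. With probability at least $1/64$, therefore, some small cell $X$
that meets $S$ has
\[
\frac{c(\delta_G(X))}{|X\cap S|}=O(\Lambda\sqrt L\,\phi)=O(\log^{3/4}\sigma)\,\frac B\sigma.
\]
We return the small cell of least ratio. Finally, $2^r$ is polynomial in
$\sigma$. Abandoning the labeling after $10n2^r$ pairs loses probability at most
$ne^{-10n}$, which leaves at least $1/100$.
\end{proof}

\subsection{The Approximation Algorithm}

We run Algorithm~\ref{alg:prices} with the following oracle.

\begin{algorithm}[H]
\caption{Oracle for general-graph \TMEC}
\label{alg:oracle}
\begin{algorithmic}[1]
\Require Feasible prices $p$, a set $U\subseteq T$ in a fixed order, and $1\le\sigma\le|U|$.
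\State If $|U|\le2\sigma$, \Return a minimizer for $\lambda_p(U)$.
\State Make every singleton of $U$ a candidate.
\If{$\sigma\ge2$}
\For{each prefix $U'$ of $U$ with $|U'|\ge\sigma$}
\State Solve the relaxation for $(U',\sigma)$, and run Lemma~\ref{lem:split} independently $\lceil200\ln n\rceil$ times.
\State For each set $X$ returned, make $X\cap U'$ a candidate.
\EndFor
\EndIf
\State \Return the candidate $A$ minimizing $f(A)/\min\{|A|,\sigma\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General-graph \TMEC]
\label{thm:general}
For undirected graphs with nonnegative edge costs, \TMEC{} has a randomized
polynomial-time algorithm that always disconnects at least $k$ terminals and has
expected cost
\[
O\bigl(\log^{3/4}(\kappa+2)\bigr)\cdot\OPT,\qquad\kappa=\min\{k,|T|-k\}.
\]
\end{theorem}

\begin{proof}
Consider one round, and let $\sigma=|A^\star\cap U|$. Feasibility gives
$p(A^\star)\le\OPT$.

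If $|U|\le2\sigma$, the answer has ratio at most
$f_p(A^\star)/\sigma\le\OPT/\sigma$. Its net cost is then at most $2\OPT$, so
\eqref{eq:oracle} holds with $\alpha=1$ and $\beta=3$.

Otherwise $\sigma<|U\setminus A^\star|\le|T|-k$. Since also $\sigma\le k$, we
have $\sigma\le\kappa$. Let $X^\star\supseteq A^\star$ be the side of a cut of
cost $\OPT$ that avoids $s$. It contains at least $\sigma$ terminals of $U$, so
it contains exactly $\sigma$ terminals of some prefix $U'$. If $\sigma\ge2$,
Lemma~\ref{lem:split} applies to this prefix with $B=\OPT$. With probability at
least $1-n^{-2}$, the answer $A$ satisfies
\[
\frac{f(A)}{\min\{|A|,\sigma\}}\le\frac{\alpha\OPT}{\sigma},
\qquad\alpha=O\bigl(\log^{3/4}(\kappa+2)\bigr).
\]
This implies \eqref{eq:oracle} with $\beta=\alpha+1$. The singletons of
$A^\star\cap U$ guarantee the same inequality with $\alpha=\sigma$ on every run.
In particular, they settle the case $\sigma=1$.

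There are at most $n$ rounds. By Lemma~\ref{lem:quota}, the cost is
$O(\log^{3/4}(\kappa+2))\OPT$ with probability at least $1-1/n$, and it is
always $O(n)\OPT$. The bound on the expectation follows. A final minimum cut
separates the returned terminals from $s$.
\end{proof}

\begin{corollary}[High probability]
For $\eta\in(0,1)$, the best of $\lceil\log_2(1/\eta)\rceil$ independent runs
has ratio $O(\log^{3/4}(\kappa+2))$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Each run exceeds twice its expected cost with probability at most $1/2$.
\end{proof}

\section{Planar Threshold Minimum Node Cut}

For planar \TMNC{} we construct an oracle with $\alpha=\beta=1$. Fix a plane
embedding of $G$, which we may take to be simple, and an oracle input
$(p,U,\sigma)$.

\subsection{Separators as Circulations}

A \emph{corner} is a triple $(v,e,e')$ in which $e'$ follows $e$ clockwise
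around $v$. The \emph{radial graph} $\mathcal R$ has a node for each vertex and
each face of $G$. For each corner, it has a \emph{link} joining $v$ to the face
that contains the corner. This is a connected plane multigraph whose faces
correspond to the edges of $G$. The link of $(v,e,e')$ lies between the faces
corresponding to $e$ and $e'$.

For $z:E\to\mathbb Z$, let $\partial z$ send $z(e')-z(e)$ units out of $v$ along
this link. Fix an edge $e_v$ at every $v\in T\cup\{s\}$. By planar duality,
$\partial z$ is a circulation, and each integer circulation equals $\partial z$
for a unique integer function $z$ with $z(e_s)=0$. The value $z(e_t)$ is a
signed sum of the flows across a fixed simple dual path from $e_s$ to $e_t$. We
can therefore compute linear functions $w$ and $\pi$ of the link flows such that
\begin{equation}
\label{eq:forms}
w(\partial z)=\sum_{t\in U}z(e_t),\qquad
\pi(\partial z)=\sum_{t\in T}p(t)z(e_t)
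\end{equation}
whenever $z(e_s)=0$. The coefficients of $w$ are integers of absolute value at
most $n$.

A \emph{pattern} at a deletable vertex $v$ is a nonconstant $0$--$1$ labeling of
the edges at $v$. A \emph{run} is a maximal cyclic interval of ones. Its
\emph{chord} is the directed two-link walk that enters $v$ at the corner after
the run and leaves at the corner before it. A chord goes from a face of $G$ to a
face of $G$. The chords of a pattern together send out of $v$, at each corner,
exactly the difference of the two labels there.

\begin{definition}[Assembly]
An assembly is a multiset of patterns, together with an ordered pair of faces of
$G$ called its type, generated by the following rules.
\begin{enumerate}[label=(\roman*)]
\item The empty multiset has type $(F,F)$, for any face $F$.
\item The sum of nonempty assemblies of types $(F,F')$ and $(F',F'')$ has type
$(F,F'')$. The sum of nonempty assemblies of types $(F,F')$ and $(F'',F'')$ has
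type $(F,F')$.
\item Take a pattern whose chords go from $F_i$ to $F_i'$ for $i=0,\dots,q$,
numbered in any order. For each $i\ge1$, take an assembly of type $(F_i',F_i)$.
Their sum, together with the pattern, has type $(F_0,F_0')$.
\end{enumerate}
An assembly is closed if its type has the form $(F,F)$.
\end{definition}

By induction, the chords of an assembly of type $(F,F')$ sum to a unit flow $J$
from $F$ to $F'$. For a closed assembly, $J$ is a circulation. The \emph{size}
of an assembly is its number of patterns, and its \emph{weight} is $w(J)$. If it
has $m_v$ patterns at each deletable vertex $v$, its \emph{value} is
\[
\sum_vm_vc(v)-\pi(J).
\]
All three quantities are additive.

\begin{lemma}[Dynamic program]
\label{lem:dp}
In polynomial time we can find a closed assembly of minimum value among those of
size at most $n$ and weight at least $\sigma$, if one exists.
\end{lemma}

\begin{proof}
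An assembly of size at most $n$ has integer weight in $[-n^3,n^3]$. We tabulate
the minimum value for each type, size, and weight, in order of increasing size.
Rule (ii) combines two entries of smaller size.

For rule (iii), try every deletable $v$ and every interval at $v$ as run $0$.
Then scan the remaining edges clockwise. The state of the scan is the current
position and the size and weight accumulated so far. A transition chooses the
next run, with at least one zero on either side, and a table entry of the type
that closes its chord. Every entry used has smaller size than the one being
computed. There are polynomially many states and transitions.
\end{proof}

\begin{lemma}[A separator gives an assembly]
\label{lem:complete}
For every nonempty $A\subseteq T$, some closed assembly has size at most $n$,
weight at least $|A\cap U|$, and value at most $f_p(A)$.
\end{lemma}

\begin{proof}
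Let $C$ be a separator for $A$ of cost $f(A)$, and let $R$ be the component of
$s$ in $G-C$. Put $z(e)=0$ if $e$ has an end in $R$, and $z(e)=1$ otherwise. All
edges at a vertex of $R$ have label $0$. All edges at a vertex outside $R\cup C$
have label $1$. So $z$ induces patterns only at vertices of $C$, at most one at
each. Their chords sum to $\partial z$, and $z(e_t)=1$ for $t\in A$. By
\eqref{eq:forms} and $p\ge0$, these patterns have the required size, weight, and
value. It remains to generate them by the rules.

Let $\mathcal H$ be the subgraph of $\mathcal R$ formed by the links on which
$\partial z\ne0$. The label $z$ is constant on each face of $\mathcal H$. No
link at a vertex of $R$ belongs to $\mathcal H$, and $R$ is connected. Hence
$\mathcal H$ has exactly one face $\Omega$ with label $0$. Every link of
$\mathcal H$ has $\Omega$ on exactly one side, so $\mathcal H$ has no bridge.
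Nor does it have three internally disjoint paths between two nodes. Indeed,
$\Omega$ would lie in one of the three regions they bound, and would miss the
links of one path. Thus every block of $\mathcal H$ is a cycle, possibly of
length two.

The side of such a cycle away from $\Omega$ contains no link of $\mathcal H$, so
it is a single face with label $1$. The cycle is therefore consistently directed
by $\partial z$, and it passes through each of its vertices of $G$ along the
chord of one run. Since the cycles are blocks, their incidence graph with these
vertices is a forest. Root each tree at a cycle.

We claim that for each vertex $v$ in this forest, the patterns at and below $v$
form an assembly whose type is given by the chord of $v$ on its parent cycle.
Proceed from the leaves. On each child cycle, join the assemblies of the other
vertices in order by rule (ii), or use rule (i) if there are none. This closes
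the corresponding chord of $v$, and rule (iii) proves the claim. Joining around
each root cycle gives a closed assembly. Rule (ii) combines these into one.
\end{proof}

An arbitrary assembly may enclose a terminal several times, or a negative number
of times. Taking level sets removes this difficulty.

\begin{lemma}[An assembly gives a terminal set]
\label{lem:sound}
Given a closed assembly of size at most $n$, weight at least $\sigma$, and value
$D$, we can find in polynomial time a set $A\subseteq T$ meeting $U$ such that
\[
f_p(A)\le D,\qquad\frac{f_p(A)}{|A\cap U|}\le\frac D\sigma.
\]
\end{lemma}

\begin{proof}
Write the circulation of the assembly as $\partial z$, with $z(e_s)=0$. On the
edges at $v$, the function $z$ differs by a constant from the sum of the $m_v$
patterns at $v$. Its maximum and minimum there differ by at most $m_v$, and they
coincide if $v$ is undeletable. For integers $i\ge1$, define
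\[
A_i=\{t\in T:z(e_t)\ge i\},\qquad
C_i=\Bigl\{v:\min_{e\ni v}z(e)<i\le\max_{e\ni v}z(e)\Bigr\}.
\]
A path from $s$ to a terminal of $A_i$ begins with an edge of label $0$ and ends
with an edge of label at least $i$. It must therefore meet $C_i$, so
$f(A_i)\le c(C_i)$. Each $v$ belongs to at most $m_v$ of the sets $C_i$. Also
$\sum_i\one_{A_i}(t)\ge z(e_t)$. By \eqref{eq:forms},
\[
\sum_if_p(A_i)\le\sum_vm_vc(v)-\pi(\partial z)=D,
\qquad
\sum_i|A_i\cap U|\ge w(\partial z)\ge\sigma.
\]
Every $f_p(A_i)$ is nonnegative because $p$ is feasible. Among the sets $A_i$
that meet $U$, one of least ratio $f_p(A_i)/|A_i\cap U|$ satisfies both bounds.
\end{proof}

\subsection{A Factor-\texorpdfstring{$2$}{2} Approximation for Arbitrary Degrees}

\begin{theorem}[Planar \TMNC]
\label{thm:planar}
Feasible instances of \TMNC{} on undirected planar graphs, with nonnegative
vertex costs and undeletable root and terminals, have a deterministic
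polynomial-time $2$-approximation.
\end{theorem}

\begin{proof}
The oracle computes an assembly by Lemma~\ref{lem:dp} and converts it by
Lemma~\ref{lem:sound}. A suitable assembly always exists, by
Lemma~\ref{lem:complete} with $A=U$. For $\sigma=|A^\star\cap U|$, the same
lemma with $A=A^\star$ bounds the minimum value by
\[
D\le f_p(A^\star)=\OPT-p(A^\star).
\]
Thus \eqref{eq:oracle} holds with $\alpha=\beta=1$. Lemma~\ref{lem:quota}
returns at least $k$ terminals that can be separated from $s$ at cost at most
$2\OPT$.
\end{proof}

The theorem includes the planar edge case of~\cite{Duan}. To see this, subdivide
each edge by a vertex of the same cost, and make the original vertices
undeletable.

\section{Conclusion}

Terminal prices reduce an exact quota to a sparse-set problem at a
constant-factor loss. On undirected general graphs, this gives an expected ratio
of $O(\log^{3/4}(\kappa+2))$ for edge cuts. On undirected planar graphs, it
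gives a ratio of $2$ for node cuts of any degree.

Two gaps remain. Our general-graph exponent does not reach the value $1/2$ of
sparsest cut. By Lemma~\ref{lem:quota}, a better oracle would close this gap
with no further work on the quota. In the plane, we match the factor $2$
of~\cite{Duan} for edge cuts but do not lower it. Our planar oracle already has
$\alpha=\beta=1$, so that factor comes entirely from the reduction.

\begin{thebibliography}{99}

\bibitem{AKR}
E.~Amir, R.~Krauthgamer, and S.~Rao.
Constant factor approximation of vertex-cuts in planar graphs.
In \emph{STOC}, 2003.

\bibitem{ALLS}
A.~Anand, E.~Lee, J.~Li, and T.~Saranurak.
Approximating small sparse cuts.
In \emph{STOC}, 2024. arXiv:2403.08983.

\bibitem{ABS}
S.~Arora, B.~Barak, and D.~Steurer.
Subexponential algorithms for unique games and related problems.
\emph{J. ACM}, 62(5), 2015.

\bibitem{ARV}
S.~Arora, S.~Rao, and U.~Vazirani.
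Expander flows, geometric embeddings and graph partitioning.
\emph{J. ACM}, 56(2), 2009.

\bibitem{Bansal}
N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor, and R.~Schwartz.
Min-max graph partitioning and small set expansion.
\emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem{BS}
B.~Barak and D.~Steurer.
\emph{Proofs, beliefs, and algorithms through the lens of sum-of-squares}.
Lecture notes, 2016.

\bibitem{CNR}
A.~Chang, A.~Naor, and K.~Ren.
Random zero sets with local growth guarantees.
Preprint, 2024.

\bibitem{CMM}
E.~Chlamt\'a\v{c}, K.~Makarychev, and Y.~Makarychev.
How to play unique games using embeddings.
In \emph{FOCS}, 2006.

\bibitem{Duan}
Q.~Duan.
Threshold minimum cut with terminal quotas: Logarithmic and planar approximation algorithms.
arXiv:2606.15324, 2026.

\bibitem{GSV}
N.~Garg, H.~Saran, and V.~V. Vazirani.
Finding separator cuts in planar graphs within twice the optimal.
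\emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{Hajiaghayi}
M.~Hajiaghayi.
One tree for all cuts: Tight bounds and polynomial-time constructions.
arXiv:2612.47002.

\bibitem{HC}
M.~K. Hasan and K.-Y. Chwa.
Approximation algorithms for the weighted $t$-uniform sparsest cut and some other graph partitioning problems.
\emph{J. Comput. Syst. Sci.}, 2016.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields.
\emph{J. ACM}, 49(5), 2002.

\bibitem{PP}
J.~K. Park and C.~A. Phillips.
Finding minimum-quotient cuts in planar graphs.
In \emph{STOC}, 1993.

\bibitem{Racke}
H.~R\"acke.
Optimal hierarchical decompositions for congestion minimization in networks.
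In \emph{STOC}, 2008.

\end{thebibliography}

\end{document}
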